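\documentclass[preprint,12pt]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dg}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\J}{\mathcal{J}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newdefinition{remark}[theorem]{Remark}
\newproof{proof}{Proof}

\begin{document}

\begin{frontmatter}

\title{A short proof of the generation theorem for port-Hamiltonian systems with a stationary interface}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kilian, Maschke, Mironchenko and Wirth determined when two one-dimensional systems of two conservation laws, joined by a scalar linear relation at a fixed interface and subject to two independent boundary conditions, generate a contraction semigroup. We prove their theorem under the same hypotheses, with a bounded, measurable and uniformly positive energy density, directly from the Lumer--Phillips theorem. The range condition follows from one integration and a count of three equations in three unknowns. The matrix criterion follows from two trace identities. For piecewise continuously differentiable densities, we also recover their exponential stability criteria from a Lyapunov functional.
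\end{abstract}

\end{frontmatter}

\section{Introduction}

Waves on strings, on transmission lines and in acoustic ducts obey a common balance law: the stored energy changes only by the power passing through certain ports. Linear port-Hamiltonian systems \cite{LZM,JZ} express this structure by an abstract Cauchy problem
\[
 \dot x(t)=Ax(t),\qquad x(0)=x_0,\qquad A=\J\Q,
\]
in which $\Q$ is the energy density and $\J$ is a formally skew-symmetric differential operator. The first question about such a model is which conditions at the ports make $A$ the generator of a contraction semigroup. On an interval without interface, this was answered by Le Gorrec, Zwart and Maschke \cite{LZM}; see also \cite[Theorem~7.2.4]{JZ} and \cite{JMZ}.

Building on a model of Diagne and Maschke \cite{DM}, Kilian, Maschke, Mironchenko and Wirth \cite{KMMW} studied two conservation laws with an interior interface; see also \cite{Kilian}. Their conditions are given by a matrix $W_B\in\R^{2\times4}$ of rank two at the boundary and by a number $r$ at the interface. Their main result \cite[Theorem~10]{KMMW} says that generation of a contraction semigroup is equivalent to dissipativity, and also to the inequalities $r\ge0$ and $W_B\Sigma W_B^\top\ge0$, with $\Sigma$ as in \eqref{eq:matrices} below.

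The proof in \cite{KMMW} transforms the problem into four equations on one interval, with a $4\times8$ boundary matrix, and then applies \cite[Theorem~7.2.4]{JZ}. Most of the work lies in that theorem. Its proof removes the energy density by a separate lemma, solves a resolvent equation with a matrix exponential, and factorizes the boundary matrix in terms of a contraction; compare \cite[Lemma~2.3]{TW} for such a factorization. Recent work still relies on this theorem \cite[Theorem~2.2]{KW}. Other approaches to generation use boundary triplets \cite{Wegner}, a reduction to a model operator \cite{PTWW}, or a general theory of interconnections \cite{Augner}.

\textbf{Contribution.} We prove \cite[Theorem~10]{KMMW} in full, quoting only the Lumer--Phillips theorem. Besides integration by parts, there are two steps.
\begin{enumerate}[label=(\roman*)]
\item Integration provides a bounded right inverse $K$ of $\J$. Since $\Q$ is invertible, so is $\Q-\lambda K$ for small $\lambda>0$, and one such $\lambda$ is all that is needed. The resolvent equation thus becomes a $3\times3$ linear system, which dissipativity makes nonsingular.
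\item The compressions of $\Sigma$ to $\ker W_B$ and to its orthogonal complement have opposite eigenvalues. This can be read off from $\tr\Sigma=0$ and $\Sigma^2=I_4$.
\end{enumerate}
The system is not transformed and $\Q$ is not removed. No adjoint operator, fundamental matrix or parametrization by contractions is used. The same argument covers isometric semigroups and finitely many interfaces. As a complement, we give a short proof of the stability criteria \cite[Theorems~14 and~15]{KMMW}, which assume a piecewise $\mathcal C^1$ density.

These steps have classical roots. Reducing a boundary value problem to a square linear system, so that uniqueness implies existence, is the shooting method. For port-Hamiltonian operators it is used, with fundamental matrices, in \cite[Section~7.2]{JZ} and \cite[proof of Theorem~3.4]{TW}. In \cite{KMN}, maximality is proved at $\lambda=0$, under hypotheses that make the operator invertible. The eigenvalue pairing in (ii) belongs to the geometry of two subspaces \cite{Halmos}. The stability proof adapts the multiplier method, which was applied to systems without interface in \cite{AJ,MM}. Our simplification of the generation proof consists in the use of $\Q-\lambda K$ and of the two traces.

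\textbf{Structure of the paper.} Section~\ref{sec:model} describes the system and its power balance, and Section~\ref{sec:generation} proves the generation theorem. That proof does not depend on the later sections, which treat exponential stability (Section~\ref{sec:stability}), an example (Section~\ref{sec:example}) and several interfaces (Section~\ref{sec:multiple}). Section~\ref{sec:conclusions} concludes.

\paragraph*{Notation}
All spaces are real. We write $|\cdot|$ for the Euclidean norm, $I_n$ for the identity matrix, and $\tr$ for the trace of a matrix. Matrix inequalities are meant as inequalities of quadratic forms. A prime is a derivative in the spatial variable $z$, taken on each side of the interface separately, and a dot is a derivative in time.

\section{The Port-Hamiltonian System and Its Interface}
\label{sec:model}

\subsection{The Model}

Let $a<l<b$. Let $\Q\colon(a,b)\to\R^{2\times2}$ be measurable and symmetric, with $mI_2\le\Q\le MI_2$ almost everywhere for some $0<m\le M$. Its restrictions to $(a,l)$ and $(l,b)$ are the energy densities of the two subsystems. The state space is $X:=L^2((a,b),\R^2)$, with the inner product
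\[
 \langle x,y\rangle_\Q:=\frac12\int_a^b y^\top\Q x\,dz
\]
and the norm $\|\cdot\|_\Q$, which is equivalent to the $L^2$ norm. Put
\begin{equation}\label{eq:matrices}
 P_1:=\begin{bmatrix}0&-1\\-1&0\end{bmatrix},\qquad
 \Sigma:=\begin{bmatrix}0&I_2\\I_2&0\end{bmatrix},
\end{equation}
and let $\J u:=P_1u'$ on the domain
\[
 D(\J):=\{u\in X\mid u\text{ is }H^1\text{ on }(a,l)\text{ and on }(l,b),\ u_2(l^-)=u_2(l^+)\}.
\]
The boundary and interface port variables of $u\in D(\J)$ are
\[
 p=\begin{bmatrix}f_\partial\\e_\partial\end{bmatrix}
 :=\frac1{\sqrt2}\begin{bmatrix}P_1(u(b)-u(a))\\u(b)+u(a)\end{bmatrix},\qquad
 \begin{aligned}
 f_I&:=u_2(l),\\ e_I&:=u_1(l^-)-u_1(l^+).
 \end{aligned}
\]
The map $(u(b),u(a))\mapsto p$ is an orthogonal transformation of $\R^4$.

Fix $r\in\R$ and $W_B\in\R^{2\times4}$ with $\rank W_B=2$. We collect the boundary and interface conditions in the linear map
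\[
 B\colon D(\J)\to\R^3,\qquad Bu:=\begin{bmatrix}W_Bp\\f_I-re_I\end{bmatrix},
\]
and define
\begin{equation}\label{eq:A}
 Ax:=\J(\Q x),\qquad D(A):=\{x\in X\mid \Q x\in D(\J),\ B\Q x=0\}.
\end{equation}
For $l=0$, this is the operator $A_{\Q_0}$ of \cite{KMMW}. Its domain is dense, because it contains $\Q^{-1}u$ for every smooth $u$ with compact support in $(a,l)\cup(l,b)$. For $x\in D(A)$, the port variables always refer to $u:=\Q x$.

\subsection{The Power Balance}

\begin{lemma}\label{lem:power}
For all $x\in D(A)$,
\begin{equation}\label{eq:power}
 4\langle Ax,x\rangle_\Q=p^\top\Sigma p-2re_I^2 .
\end{equation}
As $x$ runs through $D(A)$, the pair $(p,e_I)$ runs through all of $\ker W_B\times\R$.
\end{lemma}

\begin{proof}
Integrating $u^\top P_1u'=-(u_1u_2)'$ over both subintervals gives
\[
 2\langle Ax,x\rangle_\Q=(u_1u_2)(a)-(u_1u_2)(b)-f_Ie_I=e_\partial^\top f_\partial-re_I^2,
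\]
which is \eqref{eq:power}. Given $(p,e)\in\ker W_B\times\R$, let $u$ be affine on each subinterval, with $u(a)$ and $u(b)$ determined by $p$, with $u(l^-)=(e,re)^\top$, and with $u(l^+)=(0,re)^\top$. Then $\Q^{-1}u\in D(A)$ has port variables $p$ and $e_I=e$. \qed
\end{proof}

\section{Generation of a Contraction Semigroup}
\label{sec:generation}

The operator $A$ is \emph{dissipative} if $\langle Ax,x\rangle_\Q\le0$ for all $x\in D(A)$. We use the Lumer--Phillips theorem \cite[Chapter~1, Theorem~4.3]{Pazy}: \emph{a densely defined linear operator $A$ on a Hilbert space generates a contraction semigroup if and only if $A$ is dissipative and $\lambda-A$ is surjective for some $\lambda>0$.}

\subsection{The Range Condition}

\begin{lemma}\label{lem:range}
If $A$ is dissipative, then $\lambda-A$ is surjective for all small $\lambda>0$.
\end{lemma}

\begin{proof}
The kernel of $\J$ has dimension three: its elements have a constant second component, and a first component that is constant on each subinterval. The bounded operator
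\[
 K\colon X\to X,\qquad (Kg)(z):=\int_a^zP_1g(\zeta)\,d\zeta,
\]
maps into $D(\J)$, and $\J Kg=g$ because $P_1^2=I_2$. Since $\Q$ is boundedly invertible on $X$, so is $\Q-\lambda K$ for small $\lambda>0$, by the Neumann series.

For $s\in\ker\J$ and $y\in X$, put
\[
 x=x(s,y):=(\Q-\lambda K)^{-1}(s-Ky).
\]
Then $\Q x=s+K(\lambda x-y)$ lies in $D(\J)$, and applying $\J$ gives
\begin{equation}\label{eq:resolvent}
 \lambda x-\J(\Q x)=y .
\end{equation}
It remains to choose $s$ so that $B\Q x=0$.

The linear map $s\mapsto B\Q x(s,0)$ from $\ker\J$ to $\R^3$ is injective. Indeed, if it vanishes at $s$, then $x=x(s,0)$ lies in $D(A)$ and $Ax=\lambda x$. Dissipativity forces $x=0$, and so $s=(\Q-\lambda K)x=0$. Both spaces have dimension three, so the map is also surjective. Given $y$, choose $s$ with $B\Q x(s,0)=-B\Q x(0,y)$. Then $x=x(s,y)$ lies in $D(A)$, and $(\lambda-A)x=y$ by \eqref{eq:resolvent}. \qed
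\end{proof}

\subsection{The Matrix Condition}

\begin{lemma}\label{lem:matrix}
The form $p^\top\Sigma p$ is negative semidefinite on $\ker W_B$ if and only if $W_B\Sigma W_B^\top\ge0$. It vanishes there if and only if $W_B\Sigma W_B^\top=0$, and it is negative definite there if and only if $W_B\Sigma W_B^\top>0$.
\end{lemma}

\begin{proof}
Let the columns of $U,V\in\R^{4\times2}$ be orthonormal bases of $\ker W_B$ and of $(\ker W_B)^\perp$, respectively. The symmetric matrix
\[
 \begin{bmatrix}E&F\\F^\top&G\end{bmatrix}:=\begin{bmatrix}U&V\end{bmatrix}^\top\Sigma\begin{bmatrix}U&V\end{bmatrix}
\]
is similar to $\Sigma$, so it has trace $0$ and square $I_4$. Therefore
\[
 \tr E=-\tr G,\qquad \tr (E^2)=2-\tr(FF^\top)=\tr (G^2).
\]
Two numbers are determined, up to order, by their sum and the sum of their squares. Hence $E$ and $-G$ have the same eigenvalues. Now $E$ represents the form on $\ker W_B$. Moreover, $W_B^\top=VS$ with $S$ invertible, so that $W_B\Sigma W_B^\top=S^\top GS$. All three claims follow. \qed
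\end{proof}

\subsection{The Generation Theorem}

\begin{theorem}\label{thm:main}
Let $A$ be the operator \eqref{eq:A}, where $\Q$ is measurable, symmetric, bounded and uniformly positive, $r\in\R$, and $W_B\in\R^{2\times4}$ has rank two. The following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item $A$ generates a contraction semigroup on $(X,\|\cdot\|_\Q)$.
\item $A$ is dissipative.
\item $r\ge0$ and $W_B\Sigma W_B^\top\ge0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:range} and the Lumer--Phillips theorem give (i)$\Leftrightarrow$(ii). By Lemma~\ref{lem:power}, (ii) holds exactly when $r\ge0$ and $p^\top\Sigma p\le0$ on $\ker W_B$. By Lemma~\ref{lem:matrix}, this is (iii). \qed
\end{proof}

This is \cite[Theorem~10]{KMMW}. The conservative case \cite[Corollary~11]{KMMW} comes with it.

\begin{corollary}\label{cor:isometric}
Under the hypotheses of Theorem~\ref{thm:main}, $A$ generates a semigroup of isometries if and only if $r=0$ and $W_B\Sigma W_B^\top=0$.
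\end{corollary}

\begin{proof}
By Lemmas~\ref{lem:power} and~\ref{lem:matrix}, the two equalities hold exactly when $\langle Ax,x\rangle_\Q=0$ on $D(A)$, and then $A$ is a generator by Theorem~\ref{thm:main}. If $A$ is a generator, every orbit starting in the dense set $D(A)$ satisfies $\frac{d}{dt}\|x\|_\Q^2=2\langle Ax,x\rangle_\Q$. So the semigroup is isometric exactly when this form vanishes on $D(A)$. \qed
\end{proof}

\begin{remark}
The trace argument is particular to two equations, but the first claim of Lemma~\ref{lem:matrix} needs no factorization in higher dimensions either. A standard argument for indefinite forms suffices. Let $\Sigma$ have blocks $I_d$, and let its form be nonpositive on a $d$-dimensional subspace $N\subset\R^{2d}$. Suppose that $w\in N^\perp$ and $w^\top\Sigma w<0$. Then $\Sigma w\notin N$, and for $p\in N$ the form takes the value $p^\top\Sigma p+t^2w^\top\Sigma w\le0$ at $p+t\Sigma w$. This is impossible, because the $(d+1)$-dimensional space $N+\R\Sigma w$ meets $\ker(\Sigma-I_{2d})$ nontrivially. Thus the form is nonnegative on $N^\perp$. For the converse, replace $(N,\Sigma)$ by $(N^\perp,-\Sigma)$.
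\end{remark}

\section{Exponential Stability}
\label{sec:stability}

The next result combines \cite[Theorems~14 and~15]{KMMW}. There it is derived from observability estimates for the trajectories. Here one weighted identity covers all cases.

\begin{theorem}\label{thm:stability}
Assume that the equivalent conditions of Theorem~\ref{thm:main} hold, and that the restrictions of $\Q$ to $(a,l)$ and $(l,b)$ have $\mathcal C^1$ extensions to the closed intervals. Suppose that, for some $k>0$, one of the following holds:
\begin{enumerate}[label=(\alph*)]
\item $\langle Ax,x\rangle_\Q\le-k\big(|(\Q x)(a)|^2+|(\Q x)(b)|^2\big)$ for all $x\in D(A)$;
\item $r>0$ and $\langle Ax,x\rangle_\Q\le-k|(\Q x)(b)|^2$ for all $x\in D(A)$;
\item $r>0$ and $\langle Ax,x\rangle_\Q\le-k|(\Q x)(a)|^2$ for all $x\in D(A)$.
\end{enumerate}
Then the semigroup generated by $A$ is exponentially stable. Condition (a) holds, for some $k>0$, whenever $W_B\Sigma W_B^\top>0$.
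\end{theorem}

\begin{proof}
The last claim follows from \eqref{eq:power}, Lemma~\ref{lem:matrix} and $|p|^2=|u(a)|^2+|u(b)|^2$.

Let $x(t)$ be an orbit starting in $D(A)$. All constants below are independent of the orbit and of $t$. Put $u:=\Q x$, $h:=u^\top\Q^{-1}u$, and $H:=\|x\|_\Q^2=\frac12\int_a^bh\,dz$. Choose $\kappa>0$ with $\pm(\Q^{-1})'\le\kappa\Q^{-1}$ on both subintervals. For $z_0\in[a,b]$ and $\theta^\pm\ge1$, set
\[
 \varphi(z):=\begin{cases}\theta^-\sinh(\kappa(z-z_0)),&z<l,\\ \theta^+\sinh(\kappa(z-z_0)),&z>l,\end{cases}
 \qquad \Phi:=\int_a^b\varphi\,x^\top P_1x\,dz .
\]
Then $\varphi'-\kappa|\varphi|\ge\delta:=\kappa e^{-\kappa(b-a)}$. Since $P_1\dot x=u'$, integration by parts gives
\begin{equation}\label{eq:multiplier}
\begin{split}
 \dot\Phi&=2\int_a^b\varphi\,u^\top\Q^{-1}u'\,dz
 =\int_a^b\varphi\,\big(h'-u^\top(\Q^{-1})'u\big)\,dz\\
 &\le\big[\varphi h\big]_a^b+\big((\varphi h)(l^-)-(\varphi h)(l^+)\big)-2\delta H .
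\end{split}
\end{equation}

If $r>0$, then $u(l^-)=\left[\begin{smallmatrix}1&1/r\\0&1\end{smallmatrix}\right]u(l^+)$. This matrix is invertible, so there is $\theta\ge1$ with $h(l^-)\le\theta h(l^+)$ and $h(l^+)\le\theta h(l^-)$. In cases (a), (b) and (c), respectively, choose
\[
 (z_0,\theta^-,\theta^+)=(l,1,1),\qquad(a,1,\theta),\qquad(b,\theta,1).
\]
In each case the interface term in \eqref{eq:multiplier} is nonpositive, and $\varphi$ vanishes at any endpoint that does not occur in the hypothesis. As $\dot H=2\langle Ax,x\rangle_\Q$, the hypothesis yields $C>0$ with
\[
 \dot\Phi\le-C\dot H-2\delta H .
\]
Since $\dot H\le0$, we may enlarge $C$ so that also $|\Phi|\le CH/2$. Then $L:=CH+\Phi$ satisfies $CH/2\le L\le3CH/2$ and $\dot L\le-2\delta H\le-\frac{4\delta}{3C}L$. Consequently
\[
 H(t)\le3e^{-4\delta t/(3C)}H(0),\qquad t\ge0,
\]
and this estimate extends to all initial states by density. \qed
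\end{proof}

\section{Example: Two Waveguides and a Membrane}
\label{sec:example}

In the acoustic example of \cite[Section~5]{KMMW}, $u_1$ is the pressure, $u_2$ is the velocity, and $1/r>0$ is the resistance of the membrane. The boundary conditions are $u_1(a)=0$ and $u_1(b)=Ru_2(b)$, with $R>0$. They correspond to
\[
 W_B=\frac1{\sqrt2}\begin{bmatrix}0&1&1&0\\-R&1&-1&R\end{bmatrix},\qquad W_B\Sigma W_B^\top=\dg(0,2R),
\]
so $A$ generates a contraction semigroup. The rows of $W_B$ are orthogonal, with squared lengths $1$ and $1+R^2$. Hence the matrix $G$ in the proof of Lemma~\ref{lem:matrix} has eigenvalues $0$ and $2R/(1+R^2)$. On $\ker W_B$ we have
\[
 p^\top\Sigma p=-\frac{2R}{1+R^2}\,|u(b)|^2,
\]
which displays the opposite eigenvalues of $E$. If $\Q$ is piecewise $\mathcal C^1$, then \eqref{eq:power} and Theorem~\ref{thm:stability}(b) give exponential stability.

\section{Systems with Several Interfaces}
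\label{sec:multiple}

Let $a=l_0<l_1<\dots<l_n<l_{n+1}=b$. Now let $D(\J)$ consist of the functions that are $H^1$ on each $(l_j,l_{j+1})$ and have a continuous second component. Define $f_{I_j}$ and $e_{I_j}$ at $l_j$ as before, and define $A$ by the conditions $W_Bp=0$ and $f_{I_j}=r_je_{I_j}$, where $r_1,\dots,r_n\in\R$. We recover \cite[Corollaries~16 and~17]{KMMW}.

\begin{corollary}
Let $\Q$ and $W_B$ be as in Theorem~\ref{thm:main}. That theorem and Corollary~\ref{cor:isometric} hold for $n$ interfaces, with the condition on $r$ imposed on every $r_j$. So do cases (b) and (c) of Theorem~\ref{thm:stability}, provided that $\Q$ is $\mathcal C^1$ up to the endpoints of each subinterval.
\end{corollary}

\begin{proof}
In \eqref{eq:power}, the last term becomes $-2\sum_jr_je_{I_j}^2$, and piecewise affine functions realize every element of $\ker W_B\times\R^n$. In Lemma~\ref{lem:range}, both $\dim\ker\J$ and the number of conditions become $n+2$. Lemma~\ref{lem:matrix} is unchanged. For stability, take one $\theta$ that serves all interfaces. On $(l_j,l_{j+1})$, use the weight $\theta^j\sinh(\kappa(z-a))$ in case (b), and $\theta^{n-j}\sinh(\kappa(z-b))$ in case (c). Every interface term in \eqref{eq:multiplier} is then nonpositive, and the proof ends as before. \qed
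\end{proof}

\section{Conclusions}
\label{sec:conclusions}

Dissipativity implies generation for these systems because $\J$ has a bounded right inverse and the number of imposed conditions equals $\dim\ker\J$. Each stationary interface adds one to both numbers, so it causes no further analytic difficulty. What remains is a statement about the $4\times4$ matrix $\Sigma$. The argument concerns a single operator and does not address the moving interfaces discussed in \cite{KMMW}.

\end{document}
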